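# Portfolio Selection with Optimally Stable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeMiguel and Nogales proposed robust minimum-risk portfolios and studied their stability through influence functions, which describe infinitesimal changes to one fixed return distribution. We give a global stability bound of optimal order. Consider $N$ assets, convex constraints that limit gross exposure to $B$ (so $B=1$ without shortselling), and a tolerance $\alpha\in(0,1]$. We construct a policy that is Lipschitz from total variation to the $\ell_1$ norm, over *all* distributions, with constant $O(B\sqrt{N/\alpha})$. Near every elliptical distribution with a density, however ill-conditioned, its variance is within a factor $1+\alpha$ of the constrained minimum. Rolling a window of $T$ returns therefore changes the target weights by $O(B\sqrt{N/\alpha}/T)$ on every dataset. When $\alpha$ is small and gross exposure is the only constraint besides the budget, this order is optimal among rules that reach the same accuracy, with probability $1-10^{-4}/N$, for all normal returns. If ellipticity is replaced by a sufficiently large bound on standardized moments of order $q>2$, the optimal order for long windows is $B\sqrt N\alpha^{-q/(2q-4)}/T$. We also show that the influence function of the S-portfolio is unbounded, contrary to the original claim. We do not give an efficient algorithm for the new policy.

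*Key words:* minimum-variance portfolios, turnover, influence function, shortselling constraints, minimax bounds.

## 1. Introduction

An investor who re-estimates a minimum-variance portfolio every period wants low out-of-sample variance and weights that change little. DeMiguel and Nogales (2009), hereafter DN, pursued these goals by minimizing M- and S-estimates of portfolio risk. Their main analytical result (their Theorem 2 and Proposition 2) states that the S-portfolio weights have a bounded influence function, provided returns have two moments and a certain matrix is invertible.

A bound of this type leaves much open. It is a first-order statement at one distribution, its constant involves an unknown inverse matrix, and it does not cover shortselling constraints. It also does not say how much stability is possible. In this paper we ask how small the change in weights can be made on every dataset, if the variance must be within a factor $1+\alpha$ of the minimum when the data follow a model. We call the $\ell_1$ change in target weights *turnover*. Trades that offset price drift are not included.

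We make three contributions. First, we show that the boundedness claim of DN fails at every nonsingular normal distribution with at least two assets. We also show that no long-only policy that is exactly optimal at all normal distributions has a uniform stability bound.

Our second and main contribution is a policy that has such a bound (Theorem 1). Under any closed convex constraints with gross exposure at most $B$, its Lipschitz constant over all distributions is $O(B\sqrt N\alpha^{-p})$. Here $p=1/2$ if accuracy is required for elliptical returns, and $p=q/(2q-4)$ if it is required for returns with bounded standardized $q$th moments. Both models are assumed to have densities. The constant contains no condition number and no logarithm.

Third, we prove a matching lower bound for small $\alpha$ under a gross-exposure constraint (Theorem 2). In particular, for normal or elliptical returns and $T$ at least a constant times $N/\alpha$, the smallest worst-case turnover of a long-only rule that is accurate with probability $1-10^{-4}/N$ has order $\sqrt{N/\alpha}/T$.

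Other researchers have studied the stability of robust portfolios. Perret-Gentil and Victoria-Feser (2004) obtain bounded influence by inserting a robust covariance estimate into the classical problem. Their analysis is local and involves the inverse covariance matrix. Härdle et al. (2022) bound the excess variance under heavy tails and study turnover empirically. Ovalle et al. (2026) explain the fragility of long-only portfolios under block correlation structures. In regression, projection and depth estimators have contamination bias of optimal order (Maronna and Yohai 1993, Gao 2020). A bias bound controls the distance to the true parameter, but it does not give a change of order $1/T$ between arbitrary neighboring windows.

The closest statistical work is recent. Chakraborty et al. (2026) formulate minimax estimation under a worst-case stability constraint and treat mean estimation and nonparametric regression. We adopt their point of view. For a Gaussian mean in dimension $N$, Iverson et al. (2026) bound the sensitivity of rate-optimal estimators at typical samples. Their lower bound for one replaced observation is of order $\sqrt N/T$. Our problem differs because accuracy is measured in an unknown and arbitrarily ill-conditioned geometry, while turnover is measured in the fixed $\ell_1$ norm.

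Two general methods also produce stability. Strongly convex regularization (Bousquet and Elisseeff 2002) needs bounded gradients and gives additive accuracy. On the simplex it typically costs a logarithm of $N$, which is unavoidable for the related soft-max problem (Epasto et al. 2020). The exponential mechanism of differential privacy (McSherry and Talwar 2007) can be built from robust estimators, and privacy methods can handle unknown covariance matrices (Liu et al. 2022, Asi et al. 2023, Hopkins et al. 2023, Brown et al. 2024). Averaging the output of the exponential mechanism and applying the usual bound gives the constant $O(BN\alpha^{-p})$ in our setting. We start from this mechanism and gain a factor $\sqrt N$ through a new averaging procedure (Proposition 2). To our knowledge, neither that procedure nor the optimal turnover rates were known.

Section 2 gives two examples of instability, and Section 3 constructs the policy. Section 4 states the stability bounds, and Section 5 applies them to finite windows. Section 6 concludes. The proofs are in Appendix A.

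## 2. On the instability of robust portfolios

Throughout, $N\ge2$, $e$ is the vector of ones, and $|\cdot|$ is the Euclidean norm.

### 2.1. The S-portfolio

Let $\rho$ be Tukey's biweight and $\psi=\rho'$. The S-portfolio minimizes $s$ over $(w,m,s)$, subject to $e^\top w=1$ and
$$E\rho\big((w^\top R-m)/s\big)=E\rho(Z),$$
where $R$ is the return vector and $Z$ is standard normal. Its influence function $\mathrm{IF}_w(\hat r)$ is the derivative of $w$ at $\epsilon=0$ when a fraction $\epsilon$ of the probability is moved to the point $\hat r$.

**Proposition 1.** *Let $R\sim N(\mu,\Sigma)$ with $\Sigma$ nonsingular. The linearized optimality conditions of the S-portfolio are nonsingular, and for every $u\perp e$,*
$$u^\top\Sigma\,\mathrm{IF}_w(\hat r)=-\frac{s}{E\psi'(Z)}\,\psi\Big(\frac{w^\top\hat r-m}{s}\Big)\,u^\top(\hat r-\mu).\tag{1}$$
*In particular, $\mathrm{IF}_w$ is unbounded.*

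The proof of Proposition 2 in DN bounds $\psi(\hat z)\hat z$, where $\hat z$ is the standardized portfolio return, but their linear system also contains $\psi(\hat z)\hat r$. Large asset returns that cancel within the portfolio are not downweighted. This is the leverage effect familiar from S-estimation in regression; see Martin et al. (1989).

### 2.2. A simple example

Replacing the S-estimate by a better one does not give uniform stability. Let $X,Z$ be independent standard normals, let $0<\epsilon\le1/2$, and consider two assets with returns
$$R=Ze+\epsilon(X-\theta Z)(1,-1)^\top .$$
With $u=w_1-w_2$, the portfolio variance is $(1-\epsilon\theta u)^2+\epsilon^2u^2$. The long-only optimum is $(1,0)$ for $\theta=2\epsilon$ and $(0,1)$ for $\theta=-2\epsilon$. Yet the two distributions are within $2\epsilon$ in total variation. Thus a policy that is exactly optimal at all normal distributions cannot be Lipschitz, and some tolerance $\alpha>0$ is needed.

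## 3. Stable portfolio estimation

### 3.1. Constraints and return models

For $B\ge1$ let
$$W_B=\{w:\ e^\top w=1,\ \|w\|_1\le B\}.$$
The set $W_1$ consists of the long-only portfolios. Except in Theorem 2, the feasible set $W$ is any nonempty closed convex subset of $W_B$. A *policy* maps every probability distribution on $\mathbb R^N$ to a point of $W$.

We consider two models $\mathcal M$, each with an exponent $p$.

* The **elliptical model** consists of all distributions $F$ whose density is a function of $(r-\mu)^\top\Sigma_F^{-1}(r-\mu)$, for some $\mu$ and some positive definite $\Sigma_F$. No moments are required. Here $p=1/2$.
* The **moment model** with parameters $q>2$ and $K$ consists of all distributions $F$ with a density, a mean $\mu$ and a covariance matrix $\Sigma_F$ such that $(E|u^\top(R-\mu)|^q)^{1/q}\le K(u^\top\Sigma_Fu)^{1/2}$ for all $u$. We assume that it is nonempty. Here $p=q/(2q-4)$.

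The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the elliptical model and depend only on $q$ and $K$ in the moment model.

The relative excess variance of $v\in W$ is
$$\mathrm{Ex}_F(v)=\frac{v^\top\Sigma_Fv}{\min_{w\in W}w^\top\Sigma_Fw}-1 .$$
For elliptical returns without second moments, variance means squared scale. We compare distributions by
$$D(P,Q)=\sup_A|P(A)-Q(A)|,$$
where $A$ ranges over the sets $\{r:u^\top r>a,\ v^\top r>b\}$ with $u,v\in\mathbb R^N$ and $a,b\in\mathbb R$. This distance is at most the total variation distance.

### 3.2. A robust score

Define
$$a_F(v)=\operatorname{arsinh}\sqrt{\mathrm{Ex}_F(v)},\qquad H(F,G)=\frac12\log\frac{\lambda_{\max}(\Sigma_F^{-1}\Sigma_G)}{\lambda_{\min}(\Sigma_F^{-1}\Sigma_G)} .$$
Although the optimal weights are unstable, this measure of suboptimality is stable.

**Lemma 1.** *For all $F,G\in\mathcal M$ and $v\in W$, we have $|a_F(v)-a_G(v)|\le H(F,G)$.*

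Fix $\delta\in(0,1/32]$. Put $\kappa=8\pi$ in the elliptical model and $\kappa=8\{(2K)^q/\delta\}^{2/(q-2)}$ in the moment model. In both cases $\kappa/\delta$ is a constant multiple of $\delta^{-2p}$. Write $d=\kappa D$.

**Lemma 2.** *If $F,G\in\mathcal M$ and $d(F,G)\le1$, then $H(F,G)\le\delta+d(F,G)$.*

Lemma 2 is a modulus-of-continuity bound of the kind used in minimum-distance estimation (Donoho and Liu 1988, Zhu et al. 2022). Its elliptical case rests on the identity for Kendall's tau (Lindskog et al. 2003).

Let $d(P)=\inf_{F\in\mathcal M}d(P,F)$. When $d(P)<1/16$, define the score
$$s_P(v)=\inf\{a_F(v)+2d(P,F):\ F\in\mathcal M,\ d(P,F)<1/2\}.\tag{2}$$
This is a local version of the extension formula of McShane (1934), and it resembles the scores of Asi et al. (2023) and Hopkins et al. (2023). It is bounded and upper semicontinuous in $v$, but it need not be convex.

### 3.3. Stable averaging

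Let $U_0$ be normalized volume on $W$ within its affine hull. For a bounded measurable function $s$ on $W$, let $\nu_s$ be the probability measure proportional to $e^{-s}U_0$. We replace $\nu_s$ by a measure $\pi_s$ with a more stable mean. The idea is to treat large positions first. A portfolio has few of them, so they can be smoothed heavily at little cost. Their means then serve as targets while the smaller positions are treated.

*Layers.* Put $n=2N$ and $y(v)=(n/B)(v^+,v^-)\in\mathbb R^n_+$, so that $\|y\|_1\le n$. Let $k_l=2^{2^l}$, and let $\bar l\ge1$ be the least integer with $k_{\bar l+1}>n$. Define
$$h_{l,i}=\lfloor y_i\rfloor\,\mathbf 1\{k_l\le y_i<k_{l+1}\}\quad(1\le l\le\bar l),\qquad h_0=y-\sum_{l\ge1}h_l .$$
Then $0\le h_{l,i}<k_{l+1}$ for all $l\ge0$, and $\sum_l\|h_l\|_1\le n$.

For $l\ge1$, let $\mathcal F_l$ be the finite $\sigma$-field generated by $h_l,\dots,h_{\bar l}$, and let $U_l$ be uniform on its atoms of positive volume. Let $\mathcal F_0$ be the Borel $\sigma$-field. For a probability measure $\pi$ on $\mathcal F_l$ and $m\ge l$, put
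$$x_{m,i}(\pi)=1+2^mE_\pi h_{m,i}.$$

*Penalty.* For $x,z\ge1$ let
$$f(x,z)=\frac{x-z}{z+x/(2+\log x)},\qquad \Psi(x,z)=\int_z^xf(t,z)\,dt .$$

*Programs.* For $l=\bar l,\dots,0$ in turn, let $\pi_l$ minimize
$$J_l(\pi)=\mathrm{KL}(\pi\,\|\,\nu_s|_{\mathcal F_l})+\lambda_l\,\mathrm{KL}(\pi\,\|\,U_l)+\sum_{m=l}^{\bar l}c_{lm}2^{-m}\sum_{i=1}^n\Psi\big(x_{m,i}(\pi),z_{lm,i}\big)\tag{3}$$
over probability measures on $\mathcal F_l$. Here KL denotes relative entropy, $\lambda_l=k_l/4^l$ for $l\ge1$, and $\lambda_0=0$. The new layer has weight $c_{ll}=4^{-l}$ and target $z_{ll,i}=1$. Each earlier layer $m>l$ has weight $c_{lm}=1$ and target $z_{lm,i}=z_{m,i}:=x_{m,i}(\pi_m)$.

Each program is convex and has a unique solution (Section A.4). We set $\pi_s=\pi_0$ and write $\bar\pi_s\in W$ for its mean.

### 3.4. The policy

Fix any $w_0\in W$. Put $\beta=3N/\delta$ and $\chi(P)=\min\{1,(3-64d(P))^+\}$. The policy is
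$$w(P)=\chi(P)\,\bar\pi_{\beta s_P}+(1-\chi(P))\,w_0,\tag{4}$$
where the first term is omitted if $\chi(P)=0$. Data far from the model thus lead to the default portfolio $w_0$. This is a continuous analogue of the propose-test-release method of Dwork and Lei (2009).

## 4. Analysis of portfolio weight stability

### 4.1. A global upper bound

The following proposition is the main technical step.

**Proposition 2.** *There is an absolute constant $C$ such that, for all bounded measurable $s$ and $s'$,*
$$\pi_s\le e^{300N}\nu_s\qquad\text{and}\qquad\|\bar\pi_s-\bar\pi_{s'}\|_1\le\frac{CB}{\sqrt N}\,\|s-s'\|_\infty .$$

The mean of $\nu_s$ itself can move by a constant times $B\|s-s'\|_\infty$. The proposition gains a factor $\sqrt N$ in exchange for a density ratio $e^{O(N)}$. That ratio is affordable because volume comparisons in dimension $N$ already cost as much.

**Theorem 1.** *Let $W\subseteq W_B$ be nonempty, closed and convex. Let $\mathcal M$ be either model, and let $0<\alpha\le1$. With $\delta$ a sufficiently small absolute multiple of $\sqrt\alpha$, policy (4) has the following properties.*

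1. *For all probability distributions $P,Q$ on $\mathbb R^N$,*
$$\|w(P)-w(Q)\|_1\le L\,D(P,Q),\qquad L=CB\sqrt N\,\alpha^{-p}.$$
2. *If $F\in\mathcal M$ and $D(P,F)\le c\alpha^p$, then $\mathrm{Ex}_F(w(P))\le\alpha$.*
3. *In the elliptical model, $\mathrm{Ex}_F(w(P))\le\alpha+CD(P,F)^2$ whenever $F\in\mathcal M$ and $D(P,F)\le c$.*

**Remark 1.** For all distributions $P,Q$ and all $\epsilon\in[0,1]$, Part 1 gives
$$\|w((1-\epsilon)P+\epsilon Q)-w(P)\|_1\le L\epsilon .$$
Hence the influence function, wherever it exists, is bounded by the same $L$ at every distribution. This is a uniform and nonasymptotic form of the property that DN sought. It needs no moment or invertibility assumption, and it holds across changes in the set of active constraints.

### 4.2. A matching lower bound

A *rule* is a measurable map $\hat w:(\mathbb R^N)^T\to W$. Let $\tau(\hat w)$ be the supremum of the $\ell_1$ distance between its values at two windows that differ in one return. If the rule ignores the order of the returns, this is its worst-case turnover when the window rolls forward by one period.

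Call a rule *$\alpha$-accurate* on a class of distributions if, for independent returns from any $F$ in the class,
$$\Pr\{\mathrm{Ex}_F(\hat w)>\alpha\}\le10^{-4}/N .$$

**Theorem 2.** *Let $W$ be closed and convex with $W_B\subseteq W\subseteq\{w:e^\top w=1\}$, and let $0<\alpha\le10^{-5}$. Suppose that one of the following holds:*

1. *$\hat w$ is $\alpha$-accurate on the nonsingular centered normal distributions, and $p=1/2$;*
2. *$\hat w$ is $\alpha$-accurate on the moment model with $K\ge5\sqrt q$, $p=q/(2q-4)$, and $T\ge\alpha^{-p}$.*

*Then $\tau(\hat w)\ge cB\sqrt N\alpha^{-p}/T$.*

**Remark 2.** If the budget is the only constraint, Theorem 2 applies with every $B$ and gives $\tau(\hat w)=\infty$. The limit on gross exposure in Theorem 1 therefore cannot be dropped.

## 5. Out-of-sample guarantees

Applying policy (4) to the empirical distribution of the window gives a rule, which we denote by $\hat w_\alpha$.

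**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *For every $T$, $\tau(\hat w_\alpha)\le CB\sqrt N\alpha^{-p}/T$.*
2. *Let $t>0$ and $T\ge C(N+t)\alpha^{-2p}$. Draw $T$ independent returns from $F\in\mathcal M$, and let an adversary who sees them replace at most $c\alpha^pT$. With probability at least $1-e^{-t}$, the resulting portfolio satisfies $\mathrm{Ex}_F(\hat w_\alpha)\le\alpha$.*
3. *Let $W=W_B$, $\alpha\le10^{-5}$ and $T\ge CN\alpha^{-2p}$. In the moment model, let $K\ge5\sqrt q$. Then*
$$c\,\frac{B\sqrt N}{\alpha^pT}\ \le\ \inf\{\tau(\hat w):\hat w\text{ is }\alpha\text{-accurate on }\mathcal M\}\ \le\ C\,\frac{B\sqrt N}{\alpha^pT}.$$

**Remark 3.** In the elliptical model the required window length has order $N/\alpha$, the same as for the unconstrained sample minimum-variance portfolio under normality. The lower bound uses only clean normal data, so resistance to outliers and to elliptical heavy tails costs only a constant factor in turnover. General heavy tails cost more. Under a kurtosis bound, the optimal order is $B\sqrt N/(\alpha T)$. We do not claim that the window length is optimal in the moment model.

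## 6. Conclusion

Under a gross-exposure constraint, one policy can be nearly variance-optimal close to the model and stable on every dataset. For small tolerances and sufficiently long windows, we have determined its best possible worst-case turnover up to a constant factor, jointly in $N$, $B$, $\alpha$ and $T$.

Our constants are very large, and the score (2) involves optimization over a class of distributions. Whether a polynomial-time policy attains the same bounds remains open.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

At a normal distribution, the S-location and S-scale of a portfolio are its mean and standard deviation. Hence $w$ is the minimum-variance portfolio, $m=w^\top\mu$, and $\Sigma w=s^2e$. The variable $Z=(w^\top R-m)/s$ is standard normal and independent of the variables $u^\top(R-\mu)$ with $u\perp e$.

The Lagrange multipliers are explicit smooth functions of the other unknowns. After they are eliminated, the optimality conditions say that $E\rho(Z)$ equals its prescribed value, that $E\psi(Z)=0$, and that $E[\psi(Z)u^\top(R-\mu)]=0$ for $u\perp e$. Differentiate in $\epsilon$, noting that $\dot w\perp e$. With $\hat z=(w^\top\hat r-m)/s$, we get
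$$E[Z\psi(Z)]\,\dot s=s\{\rho(\hat z)-E\rho(Z)\},\qquad E\psi'(Z)\,(\dot m-\mu^\top\dot w)=s\psi(\hat z),$$
$$E\psi'(Z)\,u^\top\Sigma\dot w=-s\psi(\hat z)\,u^\top(\hat r-\mu).$$
Since $E\psi'(Z)=E[Z\psi(Z)]>0$, this system is nonsingular and (1) holds.

Choose $\hat z$ with $\psi(\hat z)\ne0$, a nonzero $u\perp e$, and $\hat r=\mu+s\hat ze+t\Sigma u$. Because $w^\top\Sigma u=0$, the standardized return equals $\hat z$ for all $t$. The right side of (1) is then a nonzero multiple of $t$. ∎

### A.2. Proof of Lemma 1

Rescaling $\Sigma_G$ changes neither $a_G$ nor $H=H(F,G)$. We may therefore assume that $A=\log(\Sigma_F^{-1/2}\Sigma_G\Sigma_F^{-1/2})$ has operator norm $H$. Put $\Sigma_t=\Sigma_F^{1/2}e^{tA}\Sigma_F^{1/2}$. Let $w_t$ be the unique minimizer of $w^\top\Sigma_tw$ on $W$, and define $a(t)\ge0$ by
$$\cosh^2a(t)=\frac{v^\top\Sigma_tv}{w_t^\top\Sigma_tw_t}.$$
Let $\xi$ and $\zeta$ be the unit vectors along $e^{tA/2}\Sigma_F^{1/2}v$ and $e^{tA/2}\Sigma_F^{1/2}w_t$, and let $\phi$ be the angle between them. The matrix $\xi\xi^\top-\zeta\zeta^\top$ has trace norm $2\sin\phi$. By the envelope theorem,
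$$\Big|\frac{d}{dt}\log\cosh^2a(t)\Big|=|\xi^\top A\xi-\zeta^\top A\zeta|\le2H\sin\phi .$$
Optimality gives $w_t^\top\Sigma_t(v-w_t)\ge0$. Hence $\cos\phi\ge1/\cosh a(t)$ and $\sin\phi\le\tanh a(t)$. It follows that $|a'(t)|\le H$ wherever $a(t)>0$. Since $a$ is continuous, $|a(1)-a(0)|\le H$. ∎

### A.3. Proof of Lemma 2

Write $D=D(F,G)$ and $H=H(F,G)$. Let $V=R-R'$ be the difference of two independent returns. Replacing the law of one return at a time shows that the probability of $\{u^\top V>a,\ v^\top V>b\}$ differs by at most $2D$ under $F$ and $G$.

*Elliptical model.* Under $F$, the vector $\Sigma_F^{-1/2}V$ has a rotation-invariant density. Therefore
$$\Pr\{u^\top V>0,\ v^\top V>0\}=\frac{\pi-\phi_F}{2\pi},$$
where $\phi_F$ is the angle between $u$ and $v$ in the inner product given by $\Sigma_F$. The same holds for $G$, so $|\phi_F-\phi_G|\le4\pi D$.

Let $u$ and $v$ be the sum and the difference of two $\Sigma_F$-orthonormal eigenvectors of $\Sigma_F^{-1}\Sigma_G$ belonging to its extreme eigenvalues. Then $\phi_F=\pi/2$ and $|\cos\phi_G|=\tanh H$. Hence $\tanh H\le4\pi D\le1/2$, which gives $H\le2\tanh H\le\kappa D$.

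*Moment model.* Put $t^2=\kappa/8$, so that $(2K)^qt^{2-q}=\delta$. Take $u$ with $u^\top\Sigma_Fu=1$, and let $X=u^\top V$. Then $E_FX^2=2$ and $E_F|X|^q\le(2K)^q$, so $E_F\min(X^2,t^2)\ge2-\delta$. The tail probabilities of $|X|$ under $F$ and $G$ differ by at most $4D$. Consequently
$$2u^\top\Sigma_Gu\ge E_G\min(X^2,t^2)\ge2-\delta-4t^2D .$$
Thus $\Sigma_G\succeq(1-x)\Sigma_F$, where $x=\delta/2+\kappa D/4\le1/2$. The same holds with $F$ and $G$ exchanged, so $H\le-\log(1-x)\le2x\le\delta+\kappa D$. ∎

### A.4. Proof of Proposition 2

**Step 1: The penalty.** We claim that, for $x,z\ge1$,
$$f_x\ge\frac1{x+z},\qquad\frac{f_z^2}{f_x}\le\frac{(3+\log x)^2}{z},\tag{5}$$
$$f\ge-1,\qquad(x-1)f\le3x+6\Psi,\qquad z\le2x+16\Psi,\tag{6}$$
$$\Psi\ge0,\qquad\Psi(z,z)=0,\qquad\Psi(x,1)\le(x-1)(2+\log x).\tag{7}$$
Write $g=2+\log x$ and $b=x/g$. Then $b'>0$ and $b-xb'=x/g^2$, so
$$f_x=\frac{z(1+b')+x/g^2}{(z+b)^2},\qquad f_z=-\frac{x+b}{(z+b)^2}.$$
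By Cauchy–Schwarz, $(z+b)^2\le(z+x)(z+x/g^2)$. Also
$$\frac{f_z^2}{f_x}\le\frac{(x+b)^2}{z(z+b)^2}\le\frac{(1+g)^2}{z}.$$
This proves (5). In particular, $\Psi$ is convex in $x$ and has its minimum at $x=z$. Since $f(x,1)\le g$, (7) follows.

The bound $f\ge-1$ is immediate. If $x\le4z$, then $f\le3$. If $x>4z$, then $f(x/2,z)\ge f(x,z)/3$, so $\Psi\ge xf/6$. Finally, if $x\le z/2$, then
$$\Psi\ge\int_{z/2}^z\frac{z-t}{2z}\,dt=\frac z{16}.$$
This proves (6).

Since $x_{m,i}\le1+2^mk_{m+1}$, we always have
$$3+\log x_{m,i}\le G_m:=6\cdot2^m.\tag{8}$$

**Step 2: Existence and smoothness.** Identify measures on $\mathcal F_l$ with their densities with respect to $U_l$. The optimality equation for (3) is
$$(1+\lambda_l)\log\pi=\log(\nu_s|_{\mathcal F_l})-\ell+\text{const},\qquad \ell=\sum_{m\ge l}c_{lm}\sum_if(x_{m,i}(\pi),z_{lm,i})\,h_{m,i}.\tag{9}$$
The function $\ell$ depends on $\pi$ only through the finite vector $X=(E_\pi h_m)_{m\ge l}$. Thus (9) is equivalent to $X=\Phi(X)$, where $\Phi(X)$ is the vector of means under the measure that (9) defines. The map $\Phi$ is continuous and sends the box $\prod_m[0,k_{m+1}]^n$ into itself. Brouwer's theorem gives a solution $\pi$.

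Convexity of $\Psi$ and (9) imply
$$J_l(\pi')-J_l(\pi)\ge(1+\lambda_l)\,\mathrm{KL}(\pi'\|\pi)$$
for every $\pi'$. Hence the solution is the unique minimizer.

The Jacobian of $X-\Phi(X)$ is $I+\Gamma\Delta$, where $\Gamma$ is the covariance matrix of $(h_m)_{m\ge l}$ and $\Delta$ is diagonal with positive entries. This matrix is invertible. Moreover, $f$ is smooth on a neighborhood of $[1,\infty)^2$. By the implicit function theorem and downward induction on $l$, all the solutions depend smoothly on $t$ when $s$ is replaced by $s+t\varphi$ with $\varphi$ bounded.

**Step 3: The optimal values.** For $l\ge1$, an atom of $\mathcal F_l$ is determined by $\sum_{m\ge l}h_m$. This is a nonnegative integer vector with sum at most $n$ and at most $n/k_l$ nonzero entries. The number of such vectors is at most
$$\sum_{j\le n/k_l}\binom nj^2\le\exp\Big\{\frac{2n}{k_l}(1+\log k_l)\Big\}\le\exp\{4n2^l/k_l\}.$$
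Therefore $\lambda_l\mathrm{KL}(\pi\|U_l)\le4n2^{-l}$ for every $\pi$ supported on the atoms of positive volume. By (7) and (8), the term $m=l$ in (3) is at most $4^{-l}G_ln=6n2^{-l}$, also when $l=0$.

Extend $\pi_{l+1}$ to $\mathcal F_l$ by using the conditional law of $\nu_s$ within each atom. This preserves the first term of (3) and the penalties for $m>l+1$. The penalty for $m=l+1$ is zero, by the choice of its target. Hence
$$J_l(\pi_l)\le J_{l+1}(\pi_{l+1})+10n2^{-l}.$$
At the top level, the choice $\pi=\nu_s$ gives $J_{\bar l}(\pi_{\bar l})\le10n2^{-\bar l}$. Summing yields $J_0(\pi_0)\le20n$.

**Step 4: Domination.** At level $0$, all $c_{0m}$ equal $1$, and $\sum_{m,i}2^{-m}x_{m,i}\le3n$. By (6) and Step 3, we have $-\ell\le n$ everywhere and
$$E_{\pi_0}\ell=\sum_{m,i}2^{-m}(x_{m,i}-1)f(x_{m,i},z_{0m,i})\le9n+120n .$$
Equation (9) now gives
$$\log\frac{d\pi_0}{d\nu_s}=\mathrm{KL}(\pi_0\|\nu_s)+E_{\pi_0}\ell-\ell\le150n=300N .$$
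This is the first assertion. The last inequality in (6) also gives
$$\sum_{m,i}2^{-m}\big(x_{m,i}(\pi_0)+z_{0m,i}\big)\le329n.\tag{10}$$

**Step 5: Sensitivity.** Replace $s$ by $s+t\varphi$ with $\|\varphi\|_\infty\le1$, and use dots for derivatives in $t$. Fix $l$, take expectations under $\pi_l$, and let $\xi=\partial_t\log\pi_l$. Then $E\xi=0$ and $\dot x_{m,i}=2^mE[\xi h_{m,i}]$.

Up to an additive constant, the derivative of $\log(\nu_{s+t\varphi}|_{\mathcal F_l})$ is $-\varphi_l$, where $\varphi_l$ is the conditional expectation of $\varphi$ given $\mathcal F_l$ under $\nu_{s+t\varphi}$. Thus $|\varphi_l|\le1$. Differentiate (9), multiply by $\xi$, and integrate. Suppressing indices,
$$(1+\lambda_l)E\xi^2+\sum_{m\ge l}c_{lm}2^{-m}\sum_i\big(f_x\dot x^2+f_z\dot z\dot x\big)=-E[\xi\varphi_l]\le(1+\lambda_l)E\xi^2+\frac1{4(1+\lambda_l)} .$$
For $m\ge1$ define
$$A_m=2^{-m}\sum_i\frac{\dot z_{m,i}^2}{z_{m,i}},\qquad S_m=\sum_{j=m}^{\bar l}G_j^2A_j,\qquad S_{\bar l+1}=0 .$$
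The target of layer $m=l$ is constant. For $m>l$ we use
$$|f_z\dot z\dot x|\le\tfrac12f_x\dot x^2+\tfrac12(f_z^2/f_x)\dot z^2 .$$
Together with (5) and (8), this gives
$$\sum_{m\ge l}c_{lm}2^{-m}\sum_i\frac{\dot x_{m,i}^2}{x_{m,i}+z_{lm,i}}\le\frac1{1+\lambda_l}+S_{l+1}.\tag{11}$$

Let $l\ge1$. In the term $m=l$ we have $x_{l,i}=z_{l,i}\ge1=z_{ll,i}$, so this term is at least $4^{-l}A_l/2$. Since $2\cdot4^lG_l^2=72\cdot16^l$, we obtain
$$S_l\le73\cdot16^l\,(S_{l+1}+1/\lambda_l).$$
Iterating,
$$S_1\le C_1:=\sum_{l=1}^\infty\frac{73^l\,4^{l(l+2)}}{2^{2^l}}<\infty .$$
Finally, (11) at $l=0$, (10) and Cauchy–Schwarz give
$$\|\partial_tE_{\pi_0}y\|_1\le\sum_{m,i}2^{-m}|\dot x_{m,i}|\le\sqrt{329(1+C_1)\,n}.$$
The mean portfolio is $B/n$ times the difference of the two halves of $E_{\pi_0}y$. Integrating in $t$ proves the second assertion. ∎

### A.5. Proof of Theorem 1

**Step 1: The score.** Let $d(P)<1/16$, and let $F$ and $G$ both be admissible in (2). Then $d(F,G)<1$, so Lemmas 1 and 2 give
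$$a_G+2d(P,G)\ge a_F-\delta-d(P,F)+d(P,G).\tag{12}$$
Consequently
$$a_F-\delta-d(P,F)\le s_P\le a_F+2d(P,F).\tag{13}$$
Choose $F$ with $d(P,F)<1/16$. Then $\delta+3d(P,F)<1/4$, and (12) shows that any $G$ with $d(P,G)>1/4$ gives a larger value in (2) than $F$ does. The infimum may thus be restricted to $d(P,G)\le1/4$.

If $d(Q)<1/16$ and $d(P,Q)<1/4$, all such $G$ are admissible for $Q$, so $s_Q\le s_P+2d(P,Q)$. By symmetry,
$$\|s_P-s_Q\|_\infty\le2d(P,Q).\tag{14}$$

**Step 2: Stability.** Suppose that $d(P,Q)<1/64$. Either $\chi(P)=\chi(Q)=0$, in which case $w(P)=w(Q)$, or both $d(P)$ and $d(Q)$ are below $1/16$. In the second case, (14) and Proposition 2 give
$$\|w(P)-w(Q)\|_1\le\Big(128B+\frac{2CB\beta}{\sqrt N}\Big)d(P,Q)\le C'B\sqrt N\,\frac\kappa\delta\,D(P,Q).\tag{15}$$
The distance $D$ is additive along the segment $(1-t)P+tQ$. Subdividing this segment extends (15) to all $P$ and $Q$.

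**Step 3: Accuracy.** Let $F\in\mathcal M$ and $r=d(P,F)\le1/32$. Then $w(P)$ is the mean of $\pi=\pi_{\beta s_P}$.

Put $V(t)=U_0\{a_F\le t\}$. The function $\cosh a_F-1$ is convex, because $\cosh a_F(v)$ is proportional to $(v^\top\Sigma_Fv)^{1/2}$, and it vanishes at the optimal portfolio. Contracting toward that portfolio shows that, for $t\ge\delta$,
$$\frac{V(t)}{V(\delta)}\le\Big(\frac{\cosh t-1}{\cosh\delta-1}\Big)^N\le\big\{(t/\delta)^2e^t\big\}^N\le e^{2Nt/\delta}.$$
For the shell $I_j=\{j\delta<a_F\le(j+1)\delta\}$, it follows that
$$\nu_{\beta a_F}(I_j)\le\frac{V((j+1)\delta)\,e^{-3jN}}{V(\delta)\,e^{-3N}}\le e^{(5-j)N}.$$
By (13), $\nu_{\beta s_P}\le e^{\beta(\delta+3r)}\nu_{\beta a_F}$. Let $j_0=\lceil308+9r/\delta\rceil$. Proposition 2 then gives $\pi(I_j)\le e^{-(j-j_0)}$ for $j\ge j_0$.

The function $\mathrm{Ex}_F=\sinh^2a_F$ is convex. By Jensen's inequality,
$$\mathrm{Ex}_F(w(P))\le\sinh^2(j_0\delta)+\sum_{i\ge0}e^{-i}\sinh^2\big((j_0+i+1)\delta\big)\le C_2(\delta+r)^2.\tag{16}$$
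The last step uses $\sinh t\le te^t$, $j_0\delta\le309\delta+9r\le10$, and $\delta\le1/32$. The constant $C_2$ is absolute.

**Step 4: Choice of $\delta$.** Take $\delta=\sqrt\alpha\,\min\{1/32,\,1/(2\sqrt{C_2})\}$. Then $\kappa/\delta$ is a constant multiple of $\alpha^{-p}$, so (15) is Part 1. If $D(P,F)\le\delta/\kappa$, then $r\le\delta$, and (16) gives Part 2. Part 3 follows from (16) with $\kappa=8\pi$. ∎

### A.6. Proof of Theorem 2

We correlate the rule with the likelihood score of each observation. This is the classical way to bound influence functions from below (Hampel et al. 1986), and it is also used for privacy lower bounds (Cai et al. 2021). To avoid losing a logarithm, we force the rule to move within a subspace on which the $\ell_1$ and Euclidean norms are comparable. We may assume that $\tau=\tau(\hat w)$ is finite.

**Step 1: Geometry.** By the theorem of Kashin (1977), $\mathbb R^N$ has a subspace of dimension at least $N/2$ on which
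$$\sqrt N\,|x|\le C_3\|x\|_1,\tag{17}$$
with $C_3$ absolute. Intersecting it with $e^\perp$ gives a subspace $\mathcal S\subseteq e^\perp$ of dimension $k\ge N/4$ on which (17) holds. For $N<4$, take any line in $e^\perp$ and $C_3\ge2$. Let $\mathcal S'$ be the orthogonal complement of $\mathcal S$ in $e^\perp$, and let $\Pi$ and $\Pi'$ be the corresponding orthogonal projections.

Put
$$\mathcal K=\mathcal S\cap[-N^{-1/2},N^{-1/2}]^N,\qquad\omega(\xi)=\max_{u\in\mathcal K}\xi^\top u .$$
Every central section of a unit cube has volume at least one (Vaaler 1979), so $\mathrm{vol}_k\mathcal K\ge(2/\sqrt N)^k$. Urysohn's inequality (see Pisier 1989) states that the average of a support function over the unit sphere is at least the radius of the ball of equal volume. The unit ball has volume at most $(17.1/k)^{k/2}$. Hence
$$\text{the average of }\omega\text{ over the unit sphere of }\mathcal S\text{ exceeds }0.24.\tag{18}$$

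**Step 2: The distributions.** Let $A=100$, so that $A\sqrt\alpha\le1/2$. Choose parameters as follows.

* In case 1, put $\epsilon=\lambda=1$ and $\varrho=A\sqrt\alpha$.
* In case 2, put $\epsilon=(A\sqrt\alpha)^{2p}$, $\lambda=\epsilon^{-1/q}$ and $\varrho=1$.

With $\gamma=\epsilon\lambda^2$ and $v_0=1-\epsilon+\gamma$, both cases satisfy
$$\gamma,\varrho\le1,\qquad\gamma\varrho=A\sqrt\alpha,\qquad1\le v_0\le2,\qquad\epsilon\varrho=(A\sqrt\alpha)^{2p},\qquad T\epsilon\ge1 .$$
Let $Z,X,Y$ be standard normal in $\mathbb R,\mathcal S,\mathcal S'$, and let $J$ be Bernoulli with mean $\epsilon$, all independent. For $M>0$ and $\theta=\varrho\xi$, with $\xi\in\mathcal S$ and $|\xi|\le1$, let $F_\theta$ be the law of
$$R=\lambda^J\Big\{Ze+\frac{\sqrt{\alpha N}}B\,(X-JZ\theta)+MY\Big\}.$$
In case 1 this law is a nonsingular centered normal.

In case 2 it has a density. If a linear function of $R$ has standard deviation $\sigma$ given $J=0$, it has standard deviation at most $2\lambda\sigma$ given $J=1$. Since $\epsilon\lambda^q=1$ and $(E|Z|^q)^{1/q}\le\sqrt q$, its $L_q$ norm is at most $3\sqrt q\,\sigma$. Its variance is at least $\sigma^2/2$. Thus $F_\theta$ belongs to the moment model.

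**Step 3: Consequences of accuracy.** For $w\in W$ put $u=(\sqrt N/B)\Pi w$. The variance of $w^\top R$ is
$$v_0\big(1+\alpha|u|^2+M^2|\Pi'w|^2\big)-2A\alpha\,\xi^\top u+\gamma\varrho^2\alpha\,(\xi^\top u)^2 .$$
For $u'\in\mathcal K$, the portfolio $e/N+Bu'/\sqrt N$ lies in $W_B$. Indeed, its entries are $(1+Bt_i)/N$ with $|t_i|\le1$ and $\sum_it_i=0$, and $|1+Bt_i|\le B+t_i$. Since $|u'|\le1$, the minimum variance is at most $v_0+3\alpha-2A\alpha\omega(\xi)$. Taking $u'=0$ shows that it is also at most $2$.

Hence $\mathrm{Ex}_{F_\theta}(w)\le\alpha$ implies
$$|u|^2+\frac{M^2}\alpha|\Pi'w|^2\le5+2A\{\xi^\top u-\omega(\xi)\}.$$
Because $\omega\ge0$ and $\alpha(5+A^2)\le1$, this yields
$$|u|\le3A,\qquad|\Pi'w|\le1/M,\qquad\xi^\top u\ge\omega(\xi)-0.025.\tag{19}$$

Now let $u$ correspond to $\hat w$, and let $\tilde u$ be its projection onto the ball of radius $3A$ in $\mathcal S$. Put $m(\theta)=E_\theta\tilde u$ and $\eta=10^{-4}/N$. The function $m$ is continuously differentiable, since $\tilde u$ is bounded. By (19) and $\omega\le1$,
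$$\xi^\top m(\varrho\xi)\ge\omega(\xi)-0.025-301\eta .$$
By (18), the average of the left side over unit vectors $\xi$ exceeds $1/6$. The divergence theorem therefore gives a $\theta$ with $|\theta|\le\varrho$ and
$$\operatorname{div}m(\theta)\ge\frac k{6\varrho}.\tag{20}$$

**Step 4: The effect of one observation.** Fix this $\theta$. The return is a fixed function of $(J,Z,X-JZ\theta,Y)$, whose likelihood score for $\theta$ is $-JZX$. Let a superscript $(t)$ indicate that observation $t$ has been replaced by an independent copy. The score of observation $t$ has mean zero and is independent of $\tilde u^{(t)}$. Projection onto a ball is 1-Lipschitz. Hence
$$\operatorname{div}m(\theta)=-\sum_{t=1}^TE\big[J_tZ_tX_t^\top(\tilde u-\tilde u^{(t)})\big]\le\sum_{t=1}^TE\big[\zeta_t\,|u-u^{(t)}|\big],$$
where $\zeta_t=J_t|Z_t||X_t|$.

We always have $|u-u^{(t)}|\le\sqrt N\tau/B$. If both $\hat w$ and $\hat w^{(t)}$ have excess variance at most $\alpha$, then (17) and (19) give the better bound
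$$|u-u^{(t)}|\le\frac{C_3}B\,\|\Pi(\hat w-\hat w^{(t)})\|_1\le\frac{C_3}B\Big(\tau+\frac{2\sqrt N}M\Big).$$

It remains to account for failures of accuracy. We have $E\zeta_t\le\epsilon\sqrt k$ and $E\zeta_t^2=\epsilon k$. Since $T\epsilon\ge1$, it follows that $E(\sum_t\zeta_t)^2\le2T^2\epsilon^2k$. By Cauchy–Schwarz, the expectation of $\sum_t\zeta_t$ on the event that $\hat w$ fails is at most $\sqrt{2\eta}\,T\epsilon\sqrt k$. By independence, the expectation of $\zeta_t$ on the event that $\hat w^{(t)}$ fails is at most $\eta\epsilon\sqrt k$. Combining these bounds with (20),
$$\frac k{6\varrho}\le\frac{T\epsilon\sqrt k}B\Big\{C_3\Big(\tau+\frac{2\sqrt N}M\Big)+\sqrt N\,\tau\,\big(\eta+\sqrt{2\eta}\big)\Big\}.$$
This inequality does not involve $\theta$, so we may let $M\to\infty$. Since $\sqrt N(\eta+\sqrt{2\eta})\le1$, $k\ge N/4$ and $\epsilon\varrho=A^{2p}\alpha^p$, the result follows. ∎

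### A.7. Proof of Corollary 1

We first check that $\hat w_\alpha$ is measurable. The model distributions have densities, so the pairs $(F,\Sigma_F)$ form a separable set under total variation and the matrix norm. The infima defining $d(P)$ and $s_P$ may therefore be taken over a fixed countable family. Each program (3) then reduces to a finite-dimensional equation on a compact box that is measurable in the data, continuous in the unknown, and uniquely solvable. Its solution is measurable.

Empirical distributions of windows that differ in one return are within $1/T$ in the distance $D$. Part 1 thus follows from Theorem 1.

The sets defining $D$ have VC dimension $O(N)$. For the empirical distribution $P_T$ of the clean sample, the VC bound gives $E\,D(P_T,F)\le C\sqrt{N/T}$ (Vershynin 2018, Section 8.3). The bounded differences inequality then gives $D(P_T,F)\le C\sqrt{(N+t)/T}$ with probability at least $1-e^{-t}$. Replacing $j$ returns adds at most $j/T$. Part 2 now follows from Part 2 of Theorem 1.

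For Part 3, the upper bound follows from Parts 1 and 2 with $t=\log(10^4N)$. The lower bound is Theorem 2. ∎
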